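# Understanding Data Curation via Compression: Deduplication, Synthetic Textbooks and Scaling Laws for Ideal Compressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering, deduplication and synthetic data help language models learn from less text. We ask how much the best possible corpus could gain. We work in the compression framework of Pan, Wang, Liao and Li, with idealized learners that have unlimited computation, model sentences of $\ell$ bits independently, and score every bit. Corpora have at most $2^\ell$ sentences and are otherwise arbitrary.

First, suppose that some corpus of $N$ sentences makes a $k$-bit model a shortest two-part code, up to $O(\ell)$ bits. Then $n$ random sentences from that model leave at most $e^{-n/N}k+O(\ell\sqrt k)$ of its bits undetermined in expectation. Deduplicating a list of independent facts asymptotically attains this bound. Second, consider any source with model scaling law $C^{1-1/\alpha}$, and $N$ between a polynomial in $\ell$ and $2^{\ell/8}$. Over all corpora, the least excess loss of a near-optimal two-part model is $\Theta((\ell N)^{\alpha-1})$, compared with $\Theta(N^{\alpha-1})$ for the Bayesian mixture on raw data. Along the way we prove that, for every individual source, the structure function determines the redundancy of the universal mixture within the sharp factor $1-1/e$, up to $O(\ell)$ bits.

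## 1 Introduction

Scaling laws describe learning from text as it naturally occurs. In practice, training text is deduplicated (Lee et al., 2022; Abbas et al., 2023), filtered, or replaced by synthetic material (Gunasekar et al., 2023). For restricted learners, such as perceptrons and mean estimators, choosing the examples can change the rate of learning (Ma et al., 2018; Sorscher et al., 2022). Does this remain possible when the learner can express any regularity?

Pan et al. (2025) provide a framework for this question. They view training as the search for a short two-part code, and they relate the model scaling law to the Kolmogorov structure function. For their Syntax-Knowledge source they obtain the data law $N^{\alpha-1}$ and the model law $C^{1-1/\alpha}$. They close by asking how filtering and synthetic data affect scaling, and which training distributions are best.

We answer these questions for ideal compressors, without assuming a generative model of language. The obstacle to curation is that a good compressor also learns the curation. If a corpus exaggerates the difference between a desired model and a simpler one, then a third model that exaggerates the same difference fits it better. This third model costs almost no additional bits. The curator is therefore limited to about the evidence that natural samples of the desired model would supply.

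We make the following contributions. All of them concern models that treat $\ell$-bit sentences independently.

1. **The Structure Function of an Individual Source.** For every source, the redundancy of the universal mixture lies between $1-1/e$ times and one times the Legendre transform of its structure function, up to $O(\ell)$ bits. No regularity condition or average over sources is needed. See Section 3.

2. **A Limit on What Any Corpus Can Teach.** We bound the evidence that a corpus can give for any model whose training loss cannot be improved by a short post-processing program. This covers two-part code minimizers, posterior samples, and well-fitted models of fixed capacity that give no sentence large probability. See Section 4.

3. **Deduplication Is Extremal.** Whatever evidence $N$ chosen sentences give for such a model, $n$ random sentences from that model give a fraction $1-e^{-n/N}$ of it, up to an explicit square-root error. Stating each of $N$ independent facts once attains this fraction. See Section 5.1.

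4. **The Scaling Law of the Best Corpus.** For every power-law source, in the range of $N$ given above, the best corpus for a two-part learner is worth $\Theta(\ell)$ times as much raw data. The exponent is thus unchanged when $\ell=N^{o(1)}$. The optimal order is attained by a synthetic distribution that contains a small share of densely written "textbook" sentences. See Section 5.2.

## 2 Background

**Sources and Models.** Logarithms are binary unless written $\ln$. A sentence is an element of $\mathcal X=\{0,1\}^\ell$. A *source* is any distribution $P$ on $\mathcal X$. A *model* is a distribution $Q$ on $\mathcal X$ with rational probabilities. For a corpus $S=(x_1,\dots,x_N)$ we put $Q(S)=\prod_iQ(x_i)$, as in the training objective of Pan et al. The excess test loss of $Q$ is $\mathsf{KL}(P\|Q)$. The squared Hellinger distance is
$$H^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2\le \mathsf{KL}(P\|Q).$$

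Throughout, $\ell$ exceeds a sufficiently large constant, sample sizes satisfy $1\le n,N\le2^\ell$, and tolerances satisfy $\delta\ge\ell$. Unless stated otherwise, implicit constants depend only on the universal machine.

**Kolmogorov Complexity.** We write $K$ for prefix complexity given $\ell$. We use the coding theorem (Li and Vitányi, 2008, Chapter 4) and its conditional version. If a program of $L\ge1$ bits computes from below a function $v\ge0$ with $\sum_yv(y)\le1$, then
$$K(y)\le-\log v(y)+O(L).$$

**Bayesian Mixture and Redundancy.** The universal mixture is $M(S)=\sum_Q2^{-K(Q)}Q(S)$, summed over all models. Define
$$\mathsf{Ev}(Q;S)=\log\frac{Q(S)}{M(S)},\qquad \mathsf{Red}_P(n)=\mathbb E_{S\sim P^n}\log\frac{P(S)}{M(S)}.$$
The *evidence* $\mathsf{Ev}(Q;S)$ is the logarithm of the factor by which $S$ raises the weight of $Q$. It is at most $K(Q)$. The *redundancy* $\mathsf{Red}_P(n)$ is the cumulative excess loss of the mixture on raw data. Following Pan et al., we regard $\mathsf{Red}_P(n)/n$ as the data scaling law.

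## 3 From the Structure Function to the Data Scaling Law

The structure function of a corpus and its counterpart for a source are
$$h_S(C)=\min_{K(Q)\le C}\{-\log Q(S)\},\qquad D_P(C)=\min_{K(Q)\le C}\mathsf{KL}(P\|Q).$$
Thus $D_P$ is the ideal model scaling law of $P$. We need its inverse and its Legendre transform:
$$C_P(\varepsilon)=\min\{K(Q):\mathsf{KL}(P\|Q)\le\varepsilon\},\qquad \mathsf{Res}_P(N)=\min_C\{C+N D_P(C)\}.$$
The ratio $\mathsf{Res}_P(N)/N$ is the index of resolvability of Barron and Cover (1991). Since $M(S)\ge2^{-K(Q)}Q(S)$ for every $Q$, we have the classical bound $\mathsf{Red}_P(n)\le\mathsf{Res}_P(n)$. Our first theorem reverses it.

**Theorem 3.1.** *For every source $P$ and all $n,N\le 2^\ell$,*
$$\mathsf{Red}_P(n)\ \ge\ \Big(1-\big(1-\tfrac1N\big)^n\Big)\,\mathsf{Res}_P(N)-O(\ell).$$
*In particular,*
$$(1-1/e)\,\mathsf{Res}_P(N)-O(\ell)\le\mathsf{Red}_P(N)\le\mathsf{Res}_P(N).$$

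If the universal mixture learns a source quickly, that particular source must therefore have a small and accurate model. This is not immediate, because the mixture keeps its entire training sample and its predictions are uncomputable. Appendix B removes both obstacles. Example 5.2 shows that the factor is sharp.

## 4 A Model of Data Curation

A curator knows the test source and chooses any corpus $S\in\mathcal X^N$. This includes selecting from a pool of any size, repeating sentences, and writing new ones. The learner returns one model. Our basic requirement is that no short program improves that model much on the training set. Below, $c_0$ and $c_1$ are sufficiently large constants, fixed in Appendix C.

**Definition 4.1 (Stability).** A model $Q$ is *$\delta$-stable on $S$* if $Q(S)>0$ and $\log Q'(S)\le\log Q(S)+\delta$ for every model $Q'$ with $K(Q'\mid Q)\le c_0\ell$.

Stability places no restriction on the size of $Q$ or on how it was found. We consider three learners in particular.

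- **(L1) Two-part coding.** Return any $Q$ that minimizes $K(Q)-\log Q(S)$ to within $\delta$.
- **(L2) Fitting at a fixed capacity.** Return any $Q$ with
$$-\log Q(S)\le h_S(K(Q)+c_1\ell)+\delta\qquad\text{and}\qquad\max_xQ(x)\le N^{-3}2^{-K(Q)/N}.$$
The first condition says that slightly larger models do not fit much better. The second excludes verbatim memorization.
- **(L3) Posterior sampling.** Return $Q$ with probability $2^{-K(Q)}Q(S)/M(S)$.

**Lemma 4.2.** *On every corpus, the outputs of (L1) and (L2) are $O(\delta)$-stable. The output of (L3) is $O(\ell)$-stable with probability at least $1-2^{-\ell}$.*

**Proposition 4.3.** *Let $Q$ be $\delta$-stable on $S\in\mathcal X^N$, and let $J=\max\{\mathsf{Ev}(Q;S),0\}$. Then*
$$J\le\mathsf{Res}_Q(N)+O\big(\sqrt{J\ell\delta}\big).$$
*If $Q$ is an output of (L1) or (L2), the same holds with $J=K(Q)$.*

The term $\mathsf{Res}_Q(N)$ does not involve the corpus. For (L1), the proposition says that the bits of $Q$ must pay for themselves on $N$ natural samples from $Q$, whatever data were actually used.

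To prove it, we take a simpler competitor $R$ and extrapolate away from it, forming a model proportional to $Q^{1+t}R^{-t}$. A suitable $R$ can be found from $Q$ by exhaustive search. The extrapolated model therefore costs only $O(\ell)$ extra bits, even when $R$ is large.

## 5 The Limits of Curation

### 5.1 Choosing the Sentences

We first compare a curated corpus with random samples from the model that it teaches.

**Theorem 5.1.** *Let $Q$, $S$ and $J$ be as in either case of Proposition 4.3, and let $S'\sim Q^n$. Then*
$$\mathbb E\,\mathsf{Ev}(Q;S')\ \ge\ \Big(1-\big(1-\tfrac1N\big)^n\Big)J-O\big(\sqrt{J\ell\delta}+\ell\big).$$
*In particular, let $Q$ be an output of (L1) or (L2), with $k=K(Q)$. Then each of the following has expectation at most*
$$e^{-n/N}k+O\big(\sqrt{k\ell\delta}\big):$$

1. *the number $K(Q\mid S')$ of bits of $Q$ that $S'$ leaves undetermined;*
2. *the amount by which $Q$ misses the shortest two-part code for $S'$;*
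3. *the total excess loss of the mixture on all later samples from $Q$, after it has seen $S'$.*

When $k\gg\ell\delta$, a random corpus of the same size already contains about 63% of the model. One that is five times as large contains 99%. This is the curve of the coupon collector, and the next example attains it.

**Example 5.2 (Deduplication).** Let $N$ be a power of two, and let $z_1,\dots,z_N$ be facts of $b\ge1$ bits each, with $b+\log N\le\ell$. The model $Q_z$ emits $(i,z_i,\xi)$, where the index $i$ is uniform and a uniform phrasing $\xi$ fills the remaining bits. Let $S$ state each fact once, in order.

For at least half of all choices of facts and phrasings, $Q_z$ is an output of (L1) with $\delta=O(\ell)$, and
$$Nb-1\le\mathsf{Ev}(Q_z;S)\le K(Q_z)\le Nb+O(\ell),$$
$$\mathsf{Red}_{Q_z}(n)\le\Big(1-\big(1-\tfrac1N\big)^n\Big)Nb+O(\ell).$$
Proposition 4.3 also gives $\mathsf{Res}_{Q_z}(N)\ge Nb-O(\ell\sqrt{Nb})$. For $Nb\gg\ell^2$, the leading factors in Theorems 3.1 and 5.1 are therefore exact.

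Once the model to be taught is fixed, no way of choosing sentences has a larger leading-order advantage over random sampling than deduplication has in this example.

### 5.2 Choosing the Distribution

The curator has one further option: to teach a model that is close to the test source but easier to learn. The next theorem bounds the gain from both sides.

**Theorem 5.3.** *Let $P$ be any source and $2^{-\ell}\le\varepsilon\le1/2$.*

*(a) Suppose that on some corpus of $N$ sentences, an output of (L1) or (L2) has excess loss at most $\varepsilon$, or (L3) achieves this with probability greater than $2^{1-\ell}$. Then for every $\varepsilon'\ge\varepsilon$,*
$$C_P(2\varepsilon)\le2\,C_P(\varepsilon')+O(N\ell\varepsilon'+\ell\delta).$$

*(b) There is a constant $c$ with the following property. If*
$$c\,\frac{C_P(\varepsilon)+\ell}{\ell\varepsilon}\le N\le2^{\ell/8},$$
*then there is a model $Q$ with $\mathsf{KL}(P\|Q)\le3\varepsilon$ such that, with probability at least $0.9$ over $S\sim Q^N$:*

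- *$Q$ is an output of (L1) with tolerance $c\ell$;*
- *every output $R$ of (L1) with tolerance $\delta$ and $K(R)\le K(Q)+\delta$ satisfies $H^2(Q,R)=O(\delta/N)$.*

The model in (b) mixes a good model of $P$ with a share of about $\varepsilon$ of textbook sentences. Each of these carries $\Theta(\ell)$ bits of the good model's description. The learner reproduces the textbook at test time, and this limits its share.

We now specialize to the model scaling law $D_P(C)\asymp C^{1-1/\alpha}$ of Pan et al., written in inverse form.

**Corollary 5.4.** *Fix $\alpha\in(0,1)$ and $0<a_1\le a_2$, and let $\ell$ be large in terms of these. Suppose that $\delta\ge c\ell$, that $(\ell\delta)^{1/\alpha}\le N\le2^{\ell/8}$, and that*
$$a_1\varepsilon^{-\alpha/(1-\alpha)}\le C_P(\varepsilon)\le a_2\varepsilon^{-\alpha/(1-\alpha)}\qquad\text{for }\ \tfrac1{N\ell}\le\varepsilon\le1.$$
*Then, with constants that may also depend on $\alpha,a_1,a_2$,*
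$$\frac{\mathsf{Red}_P(N)}N=\Theta\big(N^{\alpha-1}\big),\qquad \inf_{S\in\mathcal X^N}\ \inf_{Q\text{ output by (L1) on }S}\mathsf{KL}(P\|Q)=\Theta\big((\ell N)^{\alpha-1}\big).$$
*On every corpus, the lower bound $\Omega((\ell N)^{\alpha-1})$ also holds for (L2), and for (L3) with probability at least $1-2^{1-\ell}$.*

The gain is of order $\ell$ for all such sources, whether or not their knowledge consists of independent facts. It can be a large factor for long documents. It changes the exponent only if $\ell$ grows polynomially with $N$.

**Example 5.5 (Zipfian Facts).** Let $\alpha$ be rational. A sentence consists of an index $i\le2^{\ell/2}$ drawn with probability $p_i\propto i^{-1/\alpha}$, a bit $z_i$, and uniform padding. Choose $z$ with $K(z_{1:j})\ge j-O(1)$ for all $j$.

Storing $j$ facts gives excess loss $O(j^{1-1/\alpha})$, up to negligible rounding. Conversely, each wrongly guessed fact among the first $j$ costs at least $p_j$. A model with excess loss at most $jp_j/10$ thus guesses nine tenths of them and has complexity $\Omega(j)$. The power-law hypothesis of Corollary 5.4 follows whenever $\ell/\log N$ exceeds a constant depending on $\alpha$.

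### 5.3 Masked Losses and Restricted Model Classes

Corollary 5.4 needs the whole sentence to be scored. Suppose that in Example 5.5 we score only the bit $z_i$ given $i$, and train on the first $N$ questions. Every two-part code then has length at least $K(z_{1:N})-O(\ell)$. Storing the $N$ answers is therefore near-optimal, and it gives the faster rate $O(N^{1-1/\alpha})$.

A weaker form of our argument survives under masking. It also applies to any model class that is closed under combining logits, such as networks that can be run side by side.

**Proposition 5.6.** *Consider a class of conditional models with a size function $\sigma$, and training pairs $(q_i,y_i)_{i\le N}$. Suppose that $Q$ minimizes $\sigma(Q)-\sum_i\log Q(y_i\mid q_i)$ to within $\delta$. Let $R$ be in the class and satisfy $\ln(Q/R)\le B$, where $B\ge2$. Suppose that the class contains the model with logits $(1+1/B)\ln Q-(1/B)\ln R$, at size at most $\sigma(Q)+\sigma(R)+\delta$. Then*
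$$\sigma(Q)\le(B+1)\,\sigma(R)+3\sum_{i=1}^N\mathsf{KL}\big(Q(\cdot\mid q_i)\,\|\,R(\cdot\mid q_i)\big)+(2B+1)\delta.$$

The answers $y_i$ do not appear on the right. A curator can loosen this bound by choosing informative questions, but not by selecting or rewriting answers.

## 6 Discussions and Related Work

**Data Selection and Machine Teaching:** Zhu (2013) studies optimal teaching of Bayesian learners in exponential families. Ma et al. (2018) and Barak-Pelleg and Berend (2026) show that a teacher who selects a subsample can improve estimation rates. Sorscher et al. (2022) obtain faster than power-law scaling for a perceptron by pruning. Mohri et al. (2026) study when filtering helps or hurts large models. The gains in the first four works are for fixed, restricted learners. Our results bound what remains for a learner that can model the selection itself. Encoding the target in the examples, as in Theorem 5.3(b), is a familiar form of collusion in teaching (Goldman and Mathias, 1996). Here it needs no prior agreement with the learner, and part (a) shows that it is optimal in order for power-law sources.

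**Algorithmic Statistics:** Vereshchagin and Vitányi (2004) prove that data are typical for a model that compresses them optimally. This is the closest conceptual predecessor of Proposition 4.3. Their argument compares arbitrary models of the entire data string. Our learners only have models of single sentences, and the data need not be typical for the result. The corpus of Example 5.2 is very atypical, since no fact repeats. Theorem 5.1 measures how much such atypicality can be worth. Lemma A.2 adapts their covering argument (Vereshchagin and Vitányi, 2004, 2010). Lemma C.2 is a sentence-level form of the classical slope bound for structure functions.

**Redundancy and Rate-Distortion:** Haussler and Opper (1997) bound Bayesian redundancy through Hellinger and relative-entropy neighborhoods. Jeon and Van Roy (2022) give two-sided rate-distortion bounds on average over a prior. We borrow their idea of using a partial sample as a lossy description of the source. Finzi et al. (2026) also describe models through their training process. Dębowski (2025) derives lower bounds on scaling from Hilberg's law. Theorem 3.1 differs in holding for each source separately and in having the sharp constant. Its proof combines the recursion behind the greedy bound of Nemhauser et al. (1978) with multiplicative updates from online set cover (Alon et al., 2009).

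**Post-Processing and Extrapolation:** Błasiok et al. (2023) relate calibration to the absence of loss-reducing post-processing. Definition 4.1 is an algorithmic version of that condition. Extrapolating from a weak model through a strong one is the operation used in contrastive decoding (X. L. Li et al., 2023).

## 7 Concluding Remarks

For ideal compressors, curation has two sources of gain. Choosing individual sentences gains at most the coupon-collector advantage of deduplication. Choosing a different distribution gains, for power-law sources, a factor of the order of the sentence length. These are statements about learners with unlimited computation, and we report no experiments. They do not limit the benefit of cleaning a corpus that differs from the test source.

Three questions remain open.

1. Our learners return one model. We do not bound the test loss of the posterior *average* on a curated corpus, or of learners that use the order of the sentences.
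2. The post-processing in Proposition 4.3 uses exhaustive search. It would be useful to know whether the sharp constant survives when only efficient post-processing is allowed.
3. The corpus in Theorem 5.3(b) is synthetic. We do not determine the best gain from selection alone as a function of the size of the pool.

## Appendix A: Technical Tools

We repeatedly use that an integer of size $2^{O(\ell)}$ can be specified in $O(\ell)$ bits.

### A.1 Rounding

Let $\mathcal G$ be the set of models whose probabilities are positive multiples of $2^{-4\ell}$. Then $\log|\mathcal G|\le2^{O(\ell)}$, and $K(G)\le2^{O(\ell)}$ for $G\in\mathcal G$.

Put $\eta=2^{-3\ell}$. For a distribution $R$, the numbers
$$2^{-4\ell}\big(\lfloor(1-\eta)2^{4\ell}R(x)\rfloor+1\big)$$
sum to at most one. Adding the deficit to the all-zero sentence defines $\bar R\in\mathcal G$, with $\bar R\ge(1-\eta)R$. Rounding costs at most $2\eta$ bits per sentence, and so at most one bit per corpus. It is computable when $R$ has algebraic entries.

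We can write $\bar P=(1-\eta)P+\eta V$ for a distribution $V$. The entropies of $P$ and $\bar P$ thus differ by $O(\ell\eta)$, and $P^n$ and $\bar P^n$ are within $n\eta$ in total variation. Also $0\le-\log G(x)\le4\ell$ for $G\in\mathcal G$, and $0\le-\log M(S)\le n\ell+O(1)$ for $S\in\mathcal X^n$. Hence
$$|\mathsf{KL}(P\|G)-\mathsf{KL}(\bar P\|G)|=O(\ell\eta),\qquad|\mathsf{Red}_P(n)-\mathsf{Red}_{\bar P}(n)|=O(n^2\ell\eta)=O(1).\tag{1}$$

### A.2 Two Divergence Inequalities

**Lemma A.1.** *Let $Q$ be a distribution and $R$ a sub-probability with $\ln(Q/R)\le B$ on the support of $Q$, where $B\ge1$.*

*(a) For $0<t\le1/B$,*
$$\log\mathbb E_Q(Q/R)^t\le t\big(1+t(B+2)\big)\,\mathsf{KL}(Q\|R).$$

*(b) If $R$ is a distribution, then $\mathsf{KL}(Q\|R)\le O(B)\,H^2(Q,R)$.*

*Proof.* (a) Let $u=\ln(Q/R)$. The function $e^{-u}-1+u$ is at least $u^2/2$ for $u\le0$, and at least $u^2/(2+u)$ for $u\ge0$. Since $\mathbb E_Qe^{-u}\le1$, we get $\mathbb E_Qu^2\le(B+2)\mathbb E_Qu$. Now apply $e^{tu}\le1+tu+t^2u^2$, which holds for $tu\le1$, and then $\ln(1+x)\le x$.

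(b) In nats, the divergence is $\mathbb E_R[y\ln y-y+1]$ with $y=Q/R$. For $y\le4$ the integrand is at most $(y-1)^2\le9(\sqrt y-1)^2$. For $y\ge4$ it is at most $By\le4B(\sqrt y-1)^2$. ∎

### A.3 Heavy Balls Contain Simple Models

Fix a computable rational function $\kappa$ on $\mathcal G\times\mathcal G$ with
$$\mathsf{KL}(P\|G)\le\kappa(P,G)\le\mathsf{KL}(P\|G)+2^{-2\ell}.$$
A *ball* is a nonempty set $\{G\in\mathcal G:\kappa(P,G)\le x\}$ with $P\in\mathcal G$. There are at most $|\mathcal G|^2$ balls, and their list is computable.

**Lemma A.2.** *For every ball $\mathcal B$,*
$$\sum_{G\in\mathcal B}2^{-K(G)}\le2^{O(\ell)}\max_{G\in\mathcal B}2^{-K(G)}.$$

*Proof.* Complexity takes $2^{O(\ell)}$ values on $\mathcal G$. So there are an integer $k\le2^{O(\ell)}$ and a power of two $m$ such that $\mathcal B$ has at least $m$ members of complexity $k$, and the sum is at most $2^{O(\ell)}m2^{-k}$.

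Enumerate the members of $\mathcal G$ of complexity at most $k$. There are at most $2^k$. A *block* is a range of positions $(i2^j,(i+1)2^j]$ in this list. Put $\mu=m/(k+1)$. Whenever a block is completed, select a smallest subset of it that meets every ball having at least $\mu$ members in the block.

If $2^j<\mu$, the empty set suffices. Otherwise, random sampling and a union bound over the balls show that $(2^j/\mu)(2\ln|\mathcal G|+2)$ elements suffice. For each $j\le k$, at most $2^{k-j}$ blocks are completed. In total, at most $2^{k+O(\ell)}/m$ elements are selected.

The final list is a union of at most $k+1$ completed blocks. One of them has at least $\mu$ members of $\mathcal B$, so $\mathcal B$ contains a selected element. It is specified by $k$, $\log m$ and its position in the order of selection. Its complexity is therefore at most $k-\log m+O(\ell)$. ∎

## Appendix B: Proof of Theorem 3.1

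Put $q=1-1/N$, $\beta=1-q^n$ and $r=\lfloor\mathsf{Red}_{\bar P}(n)\rfloor+1\le 2^{O(\ell)}$. Let
$$\mathcal F=\{F\in\mathcal G:\mathsf{Red}_F(n)<r\}.$$
This set contains $\bar P$. It is enumerable from $n$ and $r$, because $M$ is computable from below. Define
$$g(F,G)=2^{-\lceil N\kappa(F,G)\rceil}\in(0,1],\qquad\tau=2^{-\lceil r/\beta\rceil-3}.$$

**Step 1: A fractional cover exists.** We claim that some distribution $w$ on $\mathcal G$ satisfies
$$\sum_Gw(G)g(F,G)\ge\tau\qquad\text{for all }F\in\mathcal F.\tag{2}$$
The function $w\mapsto-\log\sum_Gw(G)g(F,G)$ is continuous and convex. By the minimax theorem, it suffices to show that for each prior $\pi$ on $\mathcal F$, some $w$ makes its $\pi$-average at most $r/\beta+3$.

Draw $F\sim\pi$, and then draw $X_1,X_2,\dots$ independently from $F$. Let $I_j=I(F;X_{1:j})$. Since $M$ has total mass at most one on $\mathcal X^n$, we have $I_n\le\mathbb E\,\mathsf{Red}_F(n)\le r$. Moreover,
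$$\sum_{j=0}^{n-1}\frac{q^{n-1-j}}N\big[I_j+N(I_{j+1}-I_j)\big]=\sum_{j=0}^{n-1}q^{n-1-j}(I_{j+1}-qI_j)=I_n.$$
The weights on the left sum to $\beta$. Some $j<n$ therefore satisfies
$$I_j+N(I_{j+1}-I_j)\le r/\beta.$$

Let $\hat F$ be the conditional law of $X_{j+1}$ given $X_{1:j}$, so that $I_{j+1}-I_j=\mathbb E\,\mathsf{KL}(F\|\hat F)$. Let $W$ be the rounding of $\hat F$, and let $w$ be the law of $W$. Then
$$I(F;W)\le I_j,\qquad\mathbb E[-\log g(F,W)]\le N(I_{j+1}-I_j)+3.$$
For each $F$ in the support of $\pi$, Jensen's inequality gives
$$-\log\sum_Gw(G)g(F,G)\le\mathsf{KL}\big(\mathrm{Law}(W\mid F)\,\|\,w\big)+\mathbb E[-\log g(F,W)\mid F].$$
Averaging over $F$ proves the claim.

**Step 2: A cover can be computed from below.** Start with $v(G)=1/|\mathcal G|$ and enumerate $\mathcal F$. While some enumerated $F$ has $\sum_Gv(G)g(F,G)<\tau$, multiply every $v(G)$ by $1+g(F,G)$.

Each update raises the total mass of $v$ by less than $\tau$. It raises $\sum_Gw(G)\log v(G)$ by at least $\tau$, by (2) and the inequality $\log(1+x)\ge x$ on $[0,1]$. After $u$ updates, therefore,
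$$-\log|\mathcal G|+u\tau\le\log(1+u\tau).$$
So there are finitely many updates, and the total mass stays below $2\log|\mathcal G|+O(1)\le2^{O(\ell)}$.

The final $v$ satisfies $\sum_Gv(G)g(F,G)\ge\tau$ for all $F\in\mathcal F$. It is computable from below given $n,N,r$, since $w$ was used only in the analysis. The coding theorem gives $v(G)\le2^{-K(G)+O(\ell)}$. Hence
$$\sum_G2^{-K(G)}g(\bar P,G)\ge2^{-r/\beta-O(\ell)}.$$

**Step 3: Extracting one model.** The function $g(\bar P,\cdot)$ takes $2^{O(\ell)}$ values. For some integer $d$, the ball $\mathcal B=\{G:N\kappa(\bar P,G)\le d\}$ thus satisfies
$$2^{-d}\sum_{G\in\mathcal B}2^{-K(G)}\ge2^{-r/\beta-O(\ell)}.$$
Lemma A.2 gives $G\in\mathcal B$ with $K(G)+d\le r/\beta+O(\ell)$. By (1), $N\,\mathsf{KL}(P\|G)\le d+O(1)$ and $r\le\mathsf{Red}_P(n)+O(1)$. Therefore
$$\beta\,\mathsf{Res}_P(N)\le\mathsf{Red}_P(n)+O(\ell).\qquad∎$$

## Appendix C: Proofs of Section 4

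### C.1 Extrapolation

**Lemma C.1.** *Let $Q$ be $\delta$-stable on $S\in\mathcal X^N$, and put $\rho=\mathsf{Res}_Q(N)$. There is a positive rational sub-probability $R$ with $K(R)\le\rho+O(\ell)$ and $\max R\le N\max Q$ such that*
$$K(R)+\log\frac{Q(S)}{R(S)}\le\rho+O\big(\sqrt{\rho\ell\delta}+\ell\delta\big).$$

*Proof.* Comparison with the uniform model gives $\rho\le N\ell+O(1)$. Let $R_0$ attain the minimum that defines $\rho$. Put $k_0=K(R_0)$ and $d=\lfloor N\,\mathsf{KL}(Q\|R_0)\rfloor+1$, so that $k_0+d\le\rho+1$.

Given $Q,N,k_0,d$, search in parallel for a model with complexity at most $k_0$ and $N\,\mathsf{KL}(Q\|\cdot)<d$. The search terminates because $R_0$ qualifies. Call its first result $R_1$. With $h=\lfloor-\log\max Q\rfloor\le\ell$, define
$$R(x)=\min\{\bar R_1(x),\,N2^{-h-1}\}.$$
Then $K(R)\le k_0+O(\ell)$ and $2^{-4\ell}\le R\le N\max Q$.

The cap affects at most $2^{h+1}/N$ sentences, which have total $Q$-mass at most $2/N$. On each of them it costs at most $4\ell$ bits. Thus
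$$N\,\mathsf{KL}(Q\|R)\le d+1+8\ell.$$

Let $1/t=\max\{4\ell,\lceil\sqrt{\rho\ell/\delta}\,\rceil\}$, and define
$$Q_t(x)=\frac{Q(x)\,(Q(x)/R(x))^t}{Z},\qquad Z=\mathbb E_Q(Q/R)^t.$$
The rounding of $Q_t$ is computable from $Q$ and the integers $N,k_0,d,1/t$. Each of these has size $2^{O(\ell)}$, uniformly in $\delta$. The conditional complexity of the rounding given $Q$ is therefore at most $c_0\ell$, and this fixes $c_0$. Stability gives
$$t\log\frac{Q(S)}{R(S)}-N\log Z\le\delta+1.$$
By Lemma A.1(a) with $B=3\ell$,
$$\log\frac{Q(S)}{R(S)}\le(1+4t\ell)(d+1+8\ell)+\frac{\delta+1}t\le d+O\big(\sqrt{\rho\ell\delta}+\ell\delta\big).$$
Adding $K(R)\le k_0+O(\ell)$ finishes the proof. ∎

### C.2 Spare Capacity Reduces the Training Loss

**Lemma C.2.** *Let $b\ge0$ be an integer, and let $R$ be a positive rational sub-probability with $2^{-4\ell}\le\max R\le N^{-2}2^{-b/N}$. For every $S\in\mathcal X^N$ there is a model $R'$ with*
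$$K(R')\le K(R)+b+O(\ell),\qquad R'(S)\ge2^{b-3}R(S).$$

*Proof.* The hypothesis gives $b\le4N\ell$. Let $A$ contain each sentence independently with probability $p=2^{-b/N}$. Call $A$ *good for $S$* if it contains every sentence of $S$ and $R(A)\le p(1+2/N)$.

The first condition has probability at least $p^N=2^{-b}$. Conditional on it, $\mathbb E\,R(A)\le p+N\max R\le p(1+1/N)$. By Markov's inequality, the second condition then has probability at least $1/(N+2)$.

Among $2^b(N+2)N\ell$ independent sets, the probability that none is good for a given $S$ is at most $e^{-N\ell}$. There are $2^{N\ell}$ corpora, so some family of this size contains a good set for every corpus. Such a family can be found from $R,b,N$ by exhaustive search.

Specify a good $A$ by its index and put $R'=R\,\mathbf 1_A/R(A)$. Then
$$R'(S)/R(S)\ge2^b(1+2/N)^{-N}\ge2^{b-3}.\qquad∎$$

We fix $c_1$ larger than both $c_0+1$ and the constant in the $O(\ell)$ term of Lemma C.2.

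### C.3 Proof of Lemma 4.2

If $K(Q'\mid Q)\le c_0\ell$, then $K(Q')\le K(Q)+c_1\ell$. The claims for (L1) and (L2) now follow from their definitions.

For (L3), the coding theorem gives $\sum_Q2^{-K(Q)-K(Q'\mid Q)}=O(2^{-K(Q')})$. Taking expectations over the posterior,
$$\mathbb E\sum_{Q':\,K(Q'\mid Q)\le c_0\ell}\frac{Q'(S)}{Q(S)}\le\frac{2^{c_0\ell}}{M(S)}\sum_{Q'}Q'(S)\sum_Q2^{-K(Q)-K(Q'\mid Q)}=O(2^{c_0\ell}).$$
Markov's inequality completes the proof. ∎

### C.4 Proof of Proposition 4.3

Take $R$ and $\rho$ from Lemma C.1, using Lemma 4.2 for (L1) and (L2). Write $\Delta=K(R)+\log(Q(S)/R(S))$. Normalizing $R$ gives a model of complexity at most $K(R)+O(1)$ and likelihood at least $R(S)$. There are three cases.

- For any stable $Q$, we have $M(S)\ge2^{-K(R)-O(1)}R(S)$. Hence $\mathsf{Ev}(Q;S)\le\Delta+O(1)$.
- For (L1), comparison with the normalized $R$ gives $K(Q)\le\Delta+\delta+O(1)$.
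- For (L2), if $K(Q)<K(R)$, then $K(Q)\le\rho+O(\ell)$. Otherwise put $b=K(Q)-K(R)$. The $R$ constructed in Lemma C.1 satisfies $2^{-4\ell}\le\max R\le N\max Q\le N^{-2}2^{-b/N}$. Lemma C.2 gives $R'$ with $K(R')\le K(Q)+c_1\ell$. Thus
$$\log Q(S)\ge\log R'(S)-\delta\ge\log R(S)+b-3-\delta,$$
which says that $K(Q)\le\Delta+\delta+3$.

In each case $J\le\rho+O(\sqrt{\rho\ell\delta}+\ell\delta)$. If $J\le\rho$ or $J\le\ell\delta$, the proposition is immediate. Otherwise both error terms are $O(\sqrt{J\ell\delta})$. ∎

## Appendix D: Proofs of Section 5

### D.1 Proof of Theorem 5.1

We have $\mathbb E\,\mathsf{Ev}(Q;S')=\mathsf{Red}_Q(n)$. Theorem 3.1, applied to the source $Q$, and Proposition 4.3 give the first claim. With $J=k$, the quantity $U=k-\mathsf{Ev}(Q;S')$ therefore satisfies
$$\mathbb E\,U\le e^{-n/N}k+O\big(\sqrt{k\ell\delta}\big).$$

For item 1, let $j=\lfloor-\log M(S')\rfloor\le2^{O(\ell)}$. Given $S'$ and $j$, the function $R\mapsto2^{j-K(R)}R(S')$ is computable from below and sums to at most one. Hence $K(Q\mid S')\le U+O(\ell)$.

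For item 2, every two-part code has length at least $-\log M(S')$. So $Q$ misses the optimum by at most $U$.

For item 3, the expected excess loss on sentences $n+1,\dots,m$ equals $\mathsf{Red}_Q(m)-\mathsf{Red}_Q(n)$. For every $m$ this is at most $k-\mathsf{Red}_Q(n)=\mathbb E\,U$. ∎

### D.2 Verification of Example 5.2

Listing the facts gives $K(Q_z)\le Nb+O(\ell)$. There are $2^{N\ell}N^{-N}$ corpora of the form $S=((i,z_i,\xi_i))_{i\le N}$. For any model $R$, the sum of $R(S)$ over them is
$$\prod_{i=1}^NR(\text{the index is }i)\le N^{-N}.$$
The average of $M(S)$ is therefore at most $2^{-N\ell}$, and $M(S)\le2^{1-N\ell}$ for at least half of these corpora.

Since $Q_z(S)=2^{Nb-N\ell}$, each such corpus has $\mathsf{Ev}(Q_z;S)\ge Nb-1$. It also satisfies
$$K(Q_z)-\log Q_z(S)\le N\ell+O(\ell)\le-\log M(S)+O(\ell).$$
Thus $Q_z$ is an output of (L1) with tolerance $O(\ell)$.

Suppose that $S'\sim Q_z^n$ contains $m$ distinct indices. Then $2^{(N-m)b}$ models $Q_{z'}$ give it the same probability as $Q_z$ does. Hence $\mathsf{Ev}(Q_z;S')\le mb+O(\ell)$. Finally, $\mathbb E\,m=N(1-(1-1/N)^n)$. ∎

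### D.3 Proof of Theorem 5.3(a)

We first find a model $Q$ with $\mathsf{KL}(P\|Q)\le\varepsilon$ to which Proposition 4.3 applies, with tolerance $O(\delta)$ and
$$J\ge C_P(2\varepsilon)-O(\ell).\tag{3}$$
For (L1) and (L2), the given output works, since $J=K(Q)\ge C_P(\varepsilon)$.

For (L3), let $\mathcal A=\{Q:\mathsf{KL}(P\|Q)\le\varepsilon\}$. By (1), rounding maps $\mathcal A$ into a ball $\mathcal B$ around $\bar P$ whose members have excess loss at most $\varepsilon+O(2^{-2\ell})\le2\varepsilon$. The coding theorem and Lemma A.2 give
$$\sum_{Q\in\mathcal A}2^{-K(Q)}\le O(1)\sum_{G\in\mathcal B}2^{-K(G)}\le2^{-C_P(2\varepsilon)+O(\ell)}.$$
The posterior mass of the members of $\mathcal A$ with evidence at most $x$ is at most $2^x$ times this sum. With a suitable constant in (3), the members that violate (3) thus have posterior mass at most $2^{-\ell}$. The unstable models have mass at most $2^{-\ell}$ by Lemma 4.2. Since $\mathcal A$ has mass greater than $2^{1-\ell}$, the required $Q$ exists.

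Now let $R$ attain $C_P(\varepsilon')$. The triangle inequality for $H$ gives
$$H^2(Q,\bar R)\le2\varepsilon+2(\varepsilon'+2\eta).$$
By Lemma A.1(b) with $B=3\ell$,
$$\mathsf{Res}_Q(N)\le K(\bar R)+N\,\mathsf{KL}(Q\|\bar R)\le C_P(\varepsilon')+O(N\ell\varepsilon'+1).$$
Proposition 4.3 and the inequality of arithmetic and geometric means give $J\le2\,\mathsf{Res}_Q(N)+O(\ell\delta)$. Combining this with (3) proves the claim. ∎

### D.4 Proof of Theorem 5.3(b)

**The construction.** Let $Q^*$ attain $C=C_P(\varepsilon)$. Put $s=\lfloor\ell/3\rfloor$ and $m=\lceil C/s\rceil$. Read a shortest program for $Q^*$, padded with zeros, as a polynomial $f$ of degree less than $m$ over $\mathbb F_{2^s}$.

Choose a prefix of $\ell-2s$ bits whose $Q^*$-probability is at most $2^{-\ell/3}$, and call it the *tag*. Let $T$ be the law of $(\text{tag},a,f(a))$ for uniform $a\in\mathbb F_{2^s}$. Let $\omega$ be the power of two in $(\varepsilon/2,\varepsilon]$, and define
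$$Q=(1-\omega)Q^*+\omega T,\qquad k=K(Q).$$
Then $\mathsf{KL}(P\|Q)\le\varepsilon-\log(1-\omega)\le3\varepsilon$.

**Decoding.** Let $N_1=\lfloor N/2\rfloor$. Define a partial computable map $\phi$ on $\mathcal X^{N_1}$ as follows. It interpolates a polynomial from the first $m$ tagged sentences, runs the resulting program, and returns the corresponding mixture. Its parameters take $O(\ell)$ bits.

Let $\mathcal E$ be the event that $\phi$ returns $Q$ on both the first $N_1$ and the next $N_1$ sentences of $S\sim Q^N$. For large $c$ we have $N_1\omega\ge2m+100$. By Chernoff's bound, each part has at least $m$ draws from $T$, except with probability $e^{-12}$. The probability of a tagged draw from $Q^*$, or of a repeated point $a$, is at most $N2^{-\ell/3}+N^22^{-s}$. Hence $\Pr(\mathcal E)\ge0.99$.

For a model $R$, put $\psi_R=R^{N_1}(\phi=Q)$, so that $R^N(\mathcal E)=\psi_R^2$. The function $Q'\mapsto\sum_R2^{-K(R)}R^{N_1}(\phi=Q')$ is computable from below and sums to at most one. For a constant $c'$ independent of $c$, it follows that
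$$\sum_R2^{-K(R)}\psi_R\le2^{-k+c'\ell}.\tag{4}$$

**Near-optimality.** By (4),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{M(S)}{Q(S)}\Big]\le\sum_R2^{-K(R)}\psi_R^2\le2^{-k+c'\ell}.$$
With probability at least $0.98$, therefore, $k-\log Q(S)\le-\log M(S)+c'\ell+7$. For $c\ge c'+1$, this makes $Q$ an output of (L1) with tolerance $c\ell$.

**Other near-optimal models.** Every output $R$ of (L1) with tolerance $\delta$ satisfies
$$2^{k+\delta-K(R)}\,\frac{R(S)}{Q(S)}\ge1.\tag{5}$$
Put $u=\delta+c'\ell+7$.

First consider the models with $\psi_R\le2^{-u}$. By Markov's inequality, the probability that $\mathcal E$ and (5) both hold is at most $2^{k+\delta-K(R)}\psi_R^2$. By (4), these probabilities sum to at most $2^{\delta-u+c'\ell}<0.01$.

Next consider the models with $\psi_R>2^{-u}$ and $K(R)\le k+\delta$. Apply Markov's inequality to the square root of (5). The probability of (5) is at most
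$$2^{(k+\delta-K(R))/2}\big(1-\tfrac12H^2(Q,R)\big)^N\le2^{k+\delta-K(R)}e^{-NH^2(Q,R)/2}.$$
By (4), the sum over those with $H^2(Q,R)>x$ is at most $2^{\delta+u+c'\ell}e^{-Nx/2}$. This is below $0.01$ for some $x=O(\delta/N)$. Both conclusions thus hold with probability at least $0.9$. ∎

### D.5 Proof of Corollary 5.4

Every model has either excess loss above $N^{\alpha-1}$ or complexity at least $a_1N^\alpha$. Some model has excess loss at most $N^{\alpha-1}$ and complexity at most $a_2N^\alpha$. Hence $\mathsf{Res}_P(N)=\Theta(N^\alpha)$. Since $N^\alpha\ge\ell^2$, Theorem 3.1 gives the law for raw data.

Now put $\varepsilon=x(N\ell)^{\alpha-1}$ for a constant $x$. For large $\ell$, any fixed multiple of $\varepsilon$ lies in $[1/(N\ell),1/2]$. We have
$$\varepsilon^{-\alpha/(1-\alpha)}=x^{-\alpha/(1-\alpha)}(N\ell)^\alpha,\qquad N\ell\varepsilon=x(N\ell)^\alpha,\qquad\ell\delta\le(N\ell)^\alpha.$$
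For large $x$, the hypothesis of Theorem 5.3(b) holds, which gives the upper bound.

For the lower bound, take $\varepsilon'=L\varepsilon$, where the constant $L=L(\alpha,a_1,a_2)$ is so large that $2C_P(\varepsilon')\le C_P(2\varepsilon)/2$. If excess loss $\varepsilon$ were achieved, Theorem 5.3(a) would give $x^{-\alpha/(1-\alpha)}=O(x+1)$. This fails for small $x$. ∎

### D.6 Proof of Proposition 5.6

Let
$$\Delta=\sum_i\log\frac{Q(y_i\mid q_i)}{R(y_i\mid q_i)},\qquad D=\sum_i\mathsf{KL}\big(Q(\cdot\mid q_i)\,\|\,R(\cdot\mid q_i)\big).$$
Comparing $Q$ with $R$ gives $\sigma(Q)\le\sigma(R)+\Delta+\delta$.

Apply Lemma A.1(a) at each $q_i$ with $t=1/B$. It shows that the extrapolated model lowers the training loss by at least $(\Delta-3D)/B$. Comparing $Q$ with that model gives
$$(\Delta-3D)/B\le\sigma(R)+2\delta.$$
Substituting this bound on $\Delta$ into the first inequality proves the proposition. ∎
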